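# A Short Proof of the Copositive Representation of the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Povh and Rendl proved that the quadratic assignment problem (QAP) is a linear program over the completely positive cone. They showed that the feasible set of their program is the convex hull of the lifted permutation matrices. We prove this theorem in one paragraph, by expanding one sum of squares and applying the pigeonhole principle. The sum of squares needs no sign conditions. It therefore also gives short proofs of their two equivalence theorems for semidefinite relaxations of QAP.

**Key words**: quadratic assignment problem, completely positive matrices, semidefinite relaxations.

**AMS Subject Classification**: 90C20, 90C22, 90C27.

## 1 Introduction

The quadratic assignment problem goes back to Koopmans and Beckmann [5]. Its data are real $n\times n$ matrices $A,B,C$, with $A$ and $B$ symmetric. Writing $\Pi$ for the set of $n\times n$ permutation matrices, one asks for

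$$\text{(QAP)}\qquad OPT_{QAP}=\min\,\{\langle X,\,AXB+C\rangle\colon X\in\Pi\}.$$

The objective is linear in $xx^T$, where $x=\mathrm{vec}(X)$. The main theorem of Povh and Rendl [12, Theorem 4] describes the convex hull of these matrices $xx^T$ by complete positivity and three groups of linear equations. Their proof first shows, by a lemma on semidefinite matrices, that every block of a feasible matrix sums to 1. It then combines two zero patterns with the equality case of the Cauchy–Schwarz inequality, applied to each pair of columns.

Several related arguments have appeared since. Burer [2] treats general mixed-binary quadratic programs. His model contains each linear equation together with its square, and he shows that the equations pass to the rank-one factors. Lieder [6] accumulates these constraints into one.

The work closest to ours concerns graph isomorphism. Mehta and Aurora [9, Lemma 5] and Mančinska, Roberson and Varvitsiotis [8, Theorem 3.1] recognize each factor as a scaled permutation matrix from its constant row sums and its zero pattern. Our proof ends in the same way. To obtain the row sums, [9] uses a bordered matrix and properties of "united vectors", while [8] takes all block sums as constraints. Nikolentzos and Vazirgiannis [11, Theorem 3] also take the block sums as constraints, and then expand squared distances.

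The shortest alternative we know is to adapt the usual proof [1, 14] of the completely positive formula for the stability number, due to de Klerk and Pasechnik [4]. We compare with this route in Section 5.

The theorems below are those of [12], and arguing factor by factor is standard. What this note adds is the following simplification.

- In Section 2 we obtain the row sums of all factors at once, from a one-line identity. No block sums or bordered matrix are needed, and only one of the two zero patterns is used. This proves [12, Theorem 4 and Corollary 5] in full.

- In Sections 3 and 4 we use the same identity to prove the other main results of that paper, [12, Theorems 8 and 9]. These sections are not needed for the main theorem.

No result from the literature is used in the proofs.

### 1.1 Notation

We write $u$ for the all-ones vector, $J$ for the all-ones matrix and $e_i$ for the unit vectors, with sizes given by the context. We use $\langle X,Y\rangle=\mathrm{trace}(X^TY)$ and the Euclidean norm $\|\cdot\|$. The relation $Y\ge0$ is entrywise, and $Y\succeq0$ means that $Y$ is symmetric positive semidefinite.

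Stacking the columns of $X$ gives $x=\mathrm{vec}(X)$, and likewise $c=\mathrm{vec}(C)$. The completely positive cone $\mathcal C^*_{n^2}$ consists of the finite sums $\sum_k x_kx_k^T$ with $x_k\in\mathbb R^{n^2}_+$. A matrix $Y$ of order $n^2$ is divided into $n\times n$ blocks $Y^{ij}$, $1\le i,j\le n$.

### 1.2 Technical preliminaries

The linear constraints of Povh and Rendl are

$$\sum_i Y^{ii}=I,\qquad \langle I,Y^{ij}\rangle=\delta_{ij}\ \ \forall i,j,\qquad \langle J,Y\rangle=n^2. \tag{1}$$

We only need to rewrite them in terms of factors. Let $Y=\sum_k x_kx_k^T$, where $x_k=\mathrm{vec}(X_k)$ and $X_k\in\mathbb R^{n\times n}$. Let $t_k=\frac1n u^TX_ku$ be the mean row sum of $X_k$. Since $Y^{ij}=\sum_k (X_ke_i)(X_ke_j)^T$, the constraints (1) read, in the same order,

$$\sum_k X_kX_k^T=I,\qquad \sum_k X_k^TX_k=I,\qquad \sum_k t_k^2=1. \tag{2}$$

## 2 QAP as a completely positive program

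The program in question is

$$(QAP_{CP})\qquad OPT_{CP}=\min\,\{\langle B\otimes A+\mathrm{Diag}(c),\,Y\rangle\colon Y\in\mathcal F\},$$

where $\mathcal F=\{Y\in\mathcal C^*_{n^2}\colon Y\text{ satisfies (1)}\}$.

**Theorem 1** *For every $n\ge 1$,*

$$\mathcal F=\mathrm{CONV}\{xx^T\colon x=\mathrm{vec}(X),\ X\in\Pi\}.$$

**Proof:** A single permutation matrix satisfies (2) and $\mathcal F$ is convex, which gives "$\supseteq$".

Let $Y\in\mathcal F$, and write $Y=\sum_kx_kx_k^T$ with all $X_k\ge0$ and $X_k\neq 0$, so that $t_k>0$. By $u^TX_ku=nt_k$ and the last two equations of (2),

$$\sum_k\|X_ku-t_ku\|^2\;=\;u^T\Big(\sum_kX_k^TX_k\Big)u-n\sum_kt_k^2\;=\;n-n\;=\;0. \tag{3}$$

Hence every row of $X_k$ sums to $t_k>0$. The nonnegative matrices $X_kX_k^T$ add up to $I$, so each of them is diagonal. Thus the rows of $X_k$ have pairwise disjoint supports. These supports are $n$ disjoint nonempty subsets of $\{1,\dots,n\}$, so they are distinct singletons. Therefore $X_k/t_k\in\Pi$, and

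$$Y=\sum_k t_k^2\,(x_k/t_k)(x_k/t_k)^T$$

is the required convex combination. □

**Corollary 2** $OPT_{QAP}=OPT_{CP}$.

**Proof:** By Theorem 1, the linear objective of $QAP_{CP}$ attains its minimum at some $xx^T$ with $X\in\Pi$, and all such matrices are feasible. At these matrices the objective equals $\langle X,AXB+C\rangle$, because $(B\otimes A)x=\mathrm{vec}(AXB)$ and $x$ is a 0–1 vector. □

**Remark 1** *The proof needs only two scalar equations. For $Q=J\otimes I+I\otimes(J-I)$ and $Y\in\mathcal C^*_{n^2}$, factored as above, we have*

$$\langle Q,Y\rangle-\tfrac1n\langle J,Y\rangle=\sum_k\Big(\|X_ku-t_ku\|^2+\langle J-I,\,X_kX_k^T\rangle\Big).$$

*Every term on the right is nonnegative. Hence (1) may be replaced in the definition of $\mathcal F$ by $\langle Q,Y\rangle=n$ and $\langle J,Y\rangle=n^2$. Up to scaling, this is the optimal face of the completely positive form [4] of the Motzkin–Straus program [10] for the rook's graph, whose adjacency matrix is $Q-I$.*

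## 3 SDP relaxations for QAP

We now state the five relaxations that are shown in [12] to fall into two equivalence classes. We index the rows and columns of $Y$ by the cells $p,q$ of an $n\times n$ array. A *line* is the set of cells in one row or one column of the array. The constraint $\mathcal G(Y)=0$ says that $Y_{pq}=0$ whenever $p\ne q$ lie on a common line.

The first two models have the objective of $QAP_{CP}$ and the constraints

$$\begin{array}{ll}
(QAP_{ZKRW1}) & Y\succeq0,\quad \mathcal G(Y)=0,\quad \sum_{p\in\ell}Y_{pp}=1\ \text{ for all lines }\ell,\quad \langle J,Y\rangle=n^2,\\[3pt]
(QAP_{\mathcal K_0^*}) & Y\succeq0,\quad Y\ge0,\quad Y\text{ satisfies (1)}.
\end{array}$$

In the first two groups of (1), the diagonal equations are exactly $\sum_{p\in\ell}Y_{pp}=1$. Each off-diagonal equation sets to zero a sum of entries constrained by $\mathcal G$, and every such entry occurs in one of these sums. So the constraints of $QAP_{ZKRW1}$ imply (1), and $QAP_{\mathcal K_0^*}$ is $QAP_{ZKRW1}$ with $Y\ge0$ added.

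The other three models minimize $\langle B\otimes A,Y\rangle+c^Tz$ over matrices

$$Z=\begin{bmatrix}1&z^T\\ z&Y\end{bmatrix}, \tag{4}$$

whose first row and column have index 0. Put

$$\mathcal U=\Big\{\begin{bmatrix}t\\ \mathrm{vec}(X)\end{bmatrix}\colon Xu=X^Tu=tu\Big\},\qquad \hat K=\{w\in\mathcal U\colon w\ge0\}.$$

Let $\hat{\mathcal P}$ be the set of matrices $Z\succeq0$ of the form (4) whose columns lie in $\mathcal U$. The models of [13, 15] and the Lovász–Schrijver model [3, 7] have the constraints

$$\begin{array}{ll}
(QAP_{R_2}) & Z\in\hat{\mathcal P},\quad z=\mathrm{diag}(Y),\quad \mathcal G(Y)=0,\\[3pt]
(QAP_{R_3}) & Z\in\hat{\mathcal P},\quad z=\mathrm{diag}(Y),\quad \mathcal G(Y)=0,\quad Z\ge0,\\[3pt]
(QAP_{L-S}) & Z\succeq0,\quad z=\mathrm{diag}(Y),\quad Ze_p\in\hat K,\quad Z(e_0-e_p)\in\hat K\ \text{ for all cells }p.
\end{array}$$

**Remark 2** *In [12] the set $\hat{\mathcal P}$ is written as $\{\hat VR\hat V^T\colon R\succeq0,\ R_{00}=1\}$. Here $\hat V$ sends $(t,\mathrm{vec}(S))$ to $(t,\mathrm{vec}(\frac tnJ+VSV^T))$, and the columns of $V$ form a basis of $u^\perp$. The matrices $VSV^T$ are exactly those with zero line sums. So $\hat V$ has range $\mathcal U$, and the two descriptions agree.*

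*The condition $z=\mathrm{diag}(Y)$ does not appear in the displayed form of $QAP_{L-S}$ in [12]. It is, however, part of the definition of the Lovász–Schrijver relaxation there, and is used in the proof of its equivalence.*

## 4 Equivalence of the relaxations

We start with a property of $\hat{\mathcal P}$ that goes back to Zhao et al. [15].

**Lemma 3** *If $Z\in\hat{\mathcal P}$, then for every line $\ell$ and every cell $p$,*

$$Ze_0=\sum_{q\in\ell}Ze_q,\qquad 1=\sum_{q\in\ell}z_q,\qquad z_p=\sum_{q\in\ell}Y_{pq},\qquad \langle J,Y\rangle=n^2.$$

**Proof:** The vector $e_0-\sum_{q\in\ell}e_q$ is orthogonal to $\mathcal U$, hence to every row of $Z$. This is the first equation, and the next two are its components $0$ and $p$. Summing the third over all $p$ and over the $n$ rows $\ell$ gives $\langle J,Y\rangle=n\sum_pz_p=n^2$. □

**Theorem 4** *The map $Z\mapsto Y$ is a bijection from the feasible set of $QAP_{R_2}$ onto that of $QAP_{ZKRW1}$, and it preserves the objective value.*

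**Proof:** If $Z$ is feasible for $QAP_{R_2}$, then $Y$ is feasible for $QAP_{ZKRW1}$ by Lemma 3. Since $z=\mathrm{diag}(Y)$, the map is injective and preserves the objective.

Let $Y$ be feasible for $QAP_{ZKRW1}$, and write $Y=\sum_kx_kx_k^T$ with real factors. Then (2) holds. Identity (3) uses no sign conditions, so $X_ku=t_ku$. Transposing all $X_k$ preserves (2) and the numbers $t_k$, so also $X_k^Tu=t_ku$. Together with $\sum_kt_k^2=1$, this gives

$$Z=\sum_k\begin{bmatrix}t_k\\x_k\end{bmatrix}\begin{bmatrix}t_k\\x_k\end{bmatrix}^T\in\hat{\mathcal P}.$$

For a line $\ell$ through $p$, Lemma 3 and $\mathcal G(Y)=0$ give $z_p=\sum_{q\in\ell}Y_{pq}=Y_{pp}$. Thus $Z$ is feasible for $QAP_{R_2}$ and is mapped to $Y$. □

**Theorem 5** *The models $QAP_{R_3}$ and $QAP_{L-S}$ have the same feasible set. The map $Z\mapsto Y$ takes this set bijectively onto the feasible set of $QAP_{\mathcal K_0^*}$ and preserves the objective value.*

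**Proof:** When $z=\mathrm{diag}(Y)$, the conditions $Z\ge0$ and $Y\ge0$ are equivalent. So the bijection of Theorem 4 restricts to one between $QAP_{R_3}$ and $QAP_{\mathcal K_0^*}$.

Let $Z$ be feasible for $QAP_{R_3}$. Its columns lie in the convex cone $\hat K$. By Lemma 3, so does $Z(e_0-e_p)=\sum_{q\in\ell\setminus\{p\}}Ze_q$, where $\ell$ is a line through $p$. Hence $Z$ is feasible for $QAP_{L-S}$.

Conversely, let $Z$ be feasible for $QAP_{L-S}$. All its columns lie in $\hat K$, including $Ze_0=Ze_p+Z(e_0-e_p)$. Hence $Z\ge0$ and $Z\in\hat{\mathcal P}$. For every line $\ell$ and every $p\in\ell$, Lemma 3 gives

$$\sum_{q\in\ell\setminus\{p\}}Y_{pq}=z_p-Y_{pp}=0.$$

The terms are nonnegative, so $\mathcal G(Y)=0$. □

## 5 Summary and comparison of proofs

The stable set argument mentioned in the introduction can be adapted to Theorem 1 as follows. The zero patterns in the diagonal and off-diagonal blocks show that the support of each $X_k$ meets every line at most once. Its size $s_k$ is therefore at most $n$. The Cauchy–Schwarz inequality on each support gives

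$$n^2=\sum_k(u^TX_ku)^2\le\sum_ks_k\|x_k\|^2\le n\,\mathrm{trace}(Y)=n^2,$$

and one then analyzes equality in both inequalities. Table 1 lists what each proof uses.

| proof | zero patterns | further ingredients |
|---|---|---|
| Povh and Rendl [12] | diagonal and off-diagonal blocks | matrix of block sums; lemma on semidefinite matrices; equality in Cauchy–Schwarz for each pair of columns |
| stable set argument, adapted | diagonal and off-diagonal blocks | trace of $Y$; bound on the supports; Cauchy–Schwarz on each support; two equality cases |
| Section 2 | diagonal blocks only | identity (3); pigeonhole principle |

Table 1: Ingredients of three proofs of Theorem 1.

The adapted stable set argument is already short, so the saving over it is smaller than the saving over [12]. It relies on the supports of the factors from its first step, however, and so requires them to be nonnegative. Identity (3), which is the variance formula for the row sums, holds for real factors as well. With the elementary Lemma 3, it replaces Lemmas 1, 2, 6 and 7 of [12], including the Schur complement argument.
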